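# Exact Dimension-Free Limits of Delay Compensation with Slow Black-Box Lipschitz Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which input delays can be compensated when the plant model is a globally $L$-Lipschitz black box that takes $\tau$ seconds to evaluate. The controller measures the state exactly. It may run any algorithm on any number of parallel processors, provided that this number and the exponential stability bounds do not depend on the dimension. For fully actuated nonautonomous plants, in the Euclidean or the maximum norm, we find an effective delay $\Gamma(\tau,\Delta)$ such that a delay $\Delta$ can be compensated if $L\Gamma<1$ and cannot if $L\Gamma>1$. In the maximum norm, the delay margin is the first zero of the solution of $\dot y(t)=-Ly(t-\tau)$ with constant initial function. For general plants with a Lipschitz exponentially stabilizing feedback, where $L$ bounds both the open and the closed loop, all delays can be compensated if and only if $L\tau\le 1/e$.

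## I. Introduction

Predictor feedback compensates an input delay by applying a nominal control law to a forecast of the state [1]. With an exact forecast, it handles delays of any length for forward complete systems [2]. For nonlinear plants the forecast has to be approximated. Stability has been proved with successive approximations [3], numerical integration [4], neural operators [5], [6], and sequential predictors [7]. The stability theorems in these works do not charge time for computing the forecast.

Computing time is itself a delay [8]. Shi, O'Connell, and Chung [9] pointed out that for a predictor this effect is circular: a more accurate forecast takes longer, so it must look further ahead. For a serial Runge–Kutta predictor, they solved the resulting equation for the computation delay and bounded the residual tracking error. Their analysis leaves open whether this trade-off belongs to the scheme or to the control problem. The distinction matters because parallel hardware can evaluate a model at many future times at once [10]. Can enough processors make up for a slow model, and if not, what is the largest delay that any algorithm can compensate?

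Exact limits of feedback are known for certain plants whose Lipschitz nonlinearity is unknown, beginning with Xie and Guo [11]. In our problem the nonlinearity is available, but its values arrive late. Lower bounds for parallel or delayed evaluations have been developed in optimization [12]–[14], and we borrow their hidden random directions, flat gates, and comparison with a censored oracle. Those bounds do not cover feedback. A controller watches the plant, which solves the differential equation for free. It can also push the state toward regions where prediction is easier, and it need not predict accurately at all.

*Contribution & Organization:* We answer the question for globally Lipschitz black-box models with exact state measurement, when guarantees must be uniform in the dimension. For fully actuated nonautonomous plants, we obtain the exact critical Lipschitz constant for every evaluation time and every delay, in both the Euclidean and the maximum norm. Only the case of equality is left undecided. For general plants with a Lipschitz stabilizing feedback, we obtain the exact condition for compensating all delays. To our knowledge, these are the first matching conditions for delay compensation that range over all controllers and account for evaluation time.

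Sec. II states the model. Sec. III constructs three controllers. They build on Picard iteration, which was used for predictors in [3] and on a sliding window in [15], and on Nehari's theorem. Sec. IV proves the converses and evaluates the margins. Sec. V gives numerical values, and Sec. VI concludes.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the norm on the state or input space and $\|\cdot\|_p$ for the $\ell_p$ norm. Throughout, $p\in\{2,\infty\}$. We use $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$, and $b_{i:j}=(b_i,\dots,b_j)$. Inequalities between vectors or matrices are entrywise.

### B. Nonautonomous Dynamics with Input Delay

Let $x\in\mathbb R^n$ be a tracking error, as in [9], with dynamics

$$\dot x=f(x,\eta,t),\qquad \eta(t)=u(t-\Delta),\qquad t\ge0. \tag{1}$$

The delay $\Delta>0$ is known, and $u(t)=0$ for $t<0$. Our first class of plants is fully actuated.

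**Assumption 1.** We have $f(x,\eta,t)=g(x,t)+\eta$, where $g(0,t)=0$ and

$$\|g(x,t)-g(x',t)\|\le L\|x-x'\|,\qquad \|g(x,t)-g(x,t')\|\le H\|x\|\,|t-t'|.$$

### C. Plants with an Exponentially Stabilizing Feedback

The second class allows underactuation. Let $\kappa(x,t)$ be a feedback for the undelayed plant, and let $F(x,t)=f(x,\kappa(x,t),t)$.

**Assumption 2.** We have $f(0,0,t)=0$ and $\kappa(0,t)=0$. Both $f$ and $F$ are $L$-Lipschitz in $x$. In addition:

- $f$ is $H$-Lipschitz in $\eta$, and $\kappa$ is $H$-Lipschitz in $x$;
- $f$ and $\kappa$ are Lipschitz in $t$ with constants $H(\|x\|+\|\eta\|)$ and $H\|x\|$;
- solutions of $\dot x=F(x,t)$ satisfy $\|x(t)\|\le He^{-(t-s)/H}\|x(s)\|$ for $t\ge s$.

### D. Computation Delay

A controller knows $L,H,\tau,\Delta$ and the norms. It has access to the model only through *calls*. A call evaluates $g$ under Assumption 1, and either $f$ or the pair $(\kappa,F)$ under Assumption 2. Its arguments are arbitrary and may include a future time. The answer arrives $\tau>0$ seconds after the call is launched. With $P$ processors, at most $P$ calls are in progress at once.

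All other operations are free. The command and the calls at time $t$ may be any measurable functions of $x|_{[0,t]}$, the answers received, and a random seed, with $u$ locally integrable.

**Definition 1.** Fix $L$, $\tau$, one of the two classes, and a family of normed spaces. The delay $\Delta$ is *compensable* if for every $H$ there are $P,M,\alpha>0$ with the following property. On each space of the family, one controller with $P$ processors achieves

$$\|x(t)\|+\|u(t)\|\le Me^{-\alpha t}\|x(0)\|,\qquad t\ge0, \tag{2}$$

for all plants of the class and all initial states. The *delay margin* is the supremum of the compensable delays.

We say "in $\ell_p$" for the family $(\mathbb R^n,\|\cdot\|_p)$, $n\ge1$, and "in every norm" for the family of all finite-dimensional normed spaces. Uniformity in $n$ excludes tabulating the model on a grid that covers the state space.

## III. Delay Compensation Control

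We first define the effective delay. We then give a predictor that works in every norm, improve it for the Euclidean norm, and treat general plants. The controllers, summarized in Table I, are deterministic and use periodic samples of the state.

**Table I. Summary of controllers**

| Controller | Plants | Norm | Condition |
|---|---|---|---|
| Pipelined predictor (6) | Assumption 1 | every norm | $L\Gamma_\infty(\tau,\Delta)<1$ |
| Predictor (6) with filter (11) | Assumption 1 | $\ell_2$ | $L\Gamma_2(\tau,\Delta)<1$ |
| Restarted iteration (12) | Assumption 2 | every norm | $L\tau\le1/e$, any $\Delta$ |

### A. Effective Delay

Think of $\phi(\theta)$ as the error of a forecast made $\theta$ seconds ahead. Its growth at lead $\theta$ is driven by the error at lead $\theta+\tau$, because the model value used there was requested $\tau$ seconds earlier. Beyond lead $\Delta$, the input can stop the growth.

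**Definition 2.** For $\gamma>0$, a *$\gamma$-profile* for $(\tau,\Delta)$ is a nonzero, nondecreasing, absolutely continuous function $\phi$ on $[0,\Delta]$ with $\phi(0)=0$ and

$$\gamma\|\dot\phi\|_{L^p(0,\theta)}\le\|\phi\|_{L^p(0,(\theta+\tau)\wedge\Delta)},\qquad 0<\theta\le\Delta. \tag{3}$$

The *effective delay* $\Gamma_p(\tau,\Delta)$ is the supremum of the $\gamma$ that admit a profile.

A linear $\phi$ shows that $\Gamma_p>0$, and the case $\theta=\Delta$ shows that $\Gamma_p\le\Delta$. A profile extended by a constant remains a profile for larger $\tau$ and $\Delta$. Thus $\Gamma_p$ is nondecreasing in both arguments.

We also need a sampled form of (3). Let $h=\tau/m$ and $t_i=ih$, and let $N=N(m)$ be integers with $Nh\to\Delta$ as $m\to\infty$. For an index $r$, write $r'=(r+m)\wedge N$. For $b=(b_0,\dots,b_{N-1})$, put $\phi_s=h\sum_{0\le l<s}b_l$ and consider

$$\gamma\|b_{0:r}\|_p\le\|\phi_{1:r'}\|_p+\epsilon\|\phi_{1:N}\|_p,\qquad 0\le r<N. \tag{4}$$

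**Lemma 1.** For fixed $\gamma>0$ and all large $m$:

(a) if $\gamma<\Gamma_p$, then (4) with $\epsilon=0$ has a nonzero solution $b\ge0$;

(b) if $\gamma>\Gamma_p$, then (4) with $\epsilon=m^{-1/2}$ has no such solution.

*Proof.* (a) Take a $\gamma_1$-profile with $\gamma_1>\gamma$, and compress its time axis by the factor $c=\gamma/\gamma_1$. The result $\phi$ is a $\gamma$-profile for $(c\tau,c\Delta)$, and hence for $(\tau-h,Nh)$ when $m$ is large. Let $b_l$ be the mean of $\dot\phi$ on $[t_l,t_{l+1}]$. Jensen's inequality and monotonicity give

$$\gamma h^{1/p}\|b_{0:r}\|_p\le\gamma\|\dot\phi\|_{L^p(0,t_{r+1})}\le\|\phi\|_{L^p(0,t_{r'})}\le h^{1/p}\|\phi_{1:r'}\|_p.$$

(b) Suppose solutions exist along a sequence $m\to\infty$. Regard each as a step function on $[0,\Delta+1]$ that vanishes after $Nh$, and normalize its $L^p$ norm to one. A subsequence converges weak-$*$, and the primitives converge uniformly to a nondecreasing $\phi$. The case $r=N-1$ gives $\gamma\le\|\phi\|_{L^p(0,\Delta)}$, so $\phi\ne0$. Taking $r=\lfloor\theta/h\rfloor$ and using lower semicontinuity of the norm gives (3) for $\theta<\Delta$, and hence for $\theta=\Delta$. This contradicts $\gamma>\Gamma_p$. ∎

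### B. Pipelined Predictive Control

Consider Assumption 1. Let $N=\lceil\Delta/h\rceil+1$ and $x_j=x(t_j)$. On $[t_{j-1},t_j]$, the input $\eta$ is a constant pulse with integral $v_j$ that occupies the last $h/m$ seconds. Since $(N-1)h\ge\Delta$, the vector $v_{i+N}$ can be chosen at time $t_i$. If $w_j$ is the mean of $g(x(t),t)$ on $[t_j,t_{j+1}]$, then

$$x_{j+1}=x_j+hw_j+v_{j+1}. \tag{5}$$

A superscript will indicate how many steps in advance an estimate is available. At time $t_i$ the controller forms

$$\hat x^s_{i+s}=x_i+\sum_{l=0}^{s-1}\big(h\hat w^l_{i+l}+v_{i+l+1}\big)+q_i^s,\qquad \hat w^l_j=g(\hat x^{l'}_j,t_j), \tag{6}$$

for $1\le s\le N$. It chooses $v_{i+N}$ so that $\hat x^N_{i+N}=0$, and it launches calls at $(\hat x^s_{i+s},t_{i+s})$ for $m\le s<N$. The correction $q_i^s$ is zero in this subsection.

Each model value in (6) is either zero, when $l'=N$, or was requested at time $t_i-\tau$. The scheme therefore runs on $P=mN$ processors.

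To initialize, set $x_j=0$ for $j<0$ and $v_j=0$ for $j<N$, and let all forecasts made before time zero vanish. Put $w_{-1}=x_0/h$ and $w_j=0$ for $j<-1$. Then (5) and (6) hold for all integer indices. The errors $\tilde x^s_j=x_j-\hat x^s_j$ and $\tilde w^l_j=w_j-\hat w^l_j$ satisfy

$$\tilde x^s_{i+s}=h\sum_{l=0}^{s-1}\tilde w^l_{i+l}-q^s_i,\qquad \tilde x^N_j=x_j. \tag{7}$$

For $j\ge0$, let $X_j$ be the maximum of $\|x(t)\|$ on $[t_j,t_{j+1}]$. On this interval, $x(t)$ is within $LhX_j$ of a convex combination of $x_j$ and $x_{j+1}$. Before the pulse, that combination is $x_j$. For $Lh\le1/2$ it follows that

$$X_j\le2(\|x_j\|+\|x_{j+1}\|),\qquad \|w_j-g(x_j,t_j)\|\le(L^2h+2L/m+Hh)X_j.$$

With $C_0=2(L^2+2L/\tau+H)$, we obtain

$$\|\tilde w^l_j\|\le L\|\tilde x^{l'}_j\|+C_0h(\|x_j\|+\|x_{j+1}\|),\qquad j\ge0. \tag{8}$$

By (5) and the bound on $X_j$, geometric decay of $x_j$ implies (2).

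**Theorem III.1.** Under Assumption 1, if $L\Gamma_\infty(\tau,\Delta)<1$, then $\Delta$ is compensable in every norm.

*Proof.* Fix $\gamma\in(\Gamma_\infty,1/L)$. Take $m$ large enough for Lemma 1(b), for (8), and for $2C_0h\le Lm^{-1/2}$. Define a nonnegative matrix $\mathcal T$ by

$$(\mathcal T\psi)_s=h\sum_{l=0}^{s-1}\big(\psi_{l'}+m^{-1/2}\psi_N\big),\qquad1\le s\le N.$$

Its last column is positive, so its spectral radius $\lambda$ is positive. Let $\psi\ge0$ be a Perron eigenvector. Then $\psi=\mathcal T\psi/\lambda$ is nondecreasing, so $\psi_N>0$, and hence all its entries are positive. The vector $b_l=(\psi_{l'}+m^{-1/2}\psi_N)/\lambda$ solves (4) with $p=\infty$, $\epsilon=m^{-1/2}$, and $\lambda$ in place of $\gamma$. Lemma 1(b) gives $\lambda<\gamma$.

Let $E_j=\max_s\|\tilde x^s_j\|/\psi_s$, which vanishes for $j<0$. By (8),

$$\|\tilde w^l_j\|\le L\big(\psi_{l'}+m^{-1/2}\psi_N\big)\max\{E_j,E_{j+1}\},\qquad j\ge0.$$

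Substituting in (7), and using $\tilde w^l_{-1}=x_0/h$, gives

$$E_j\le L\gamma\max_{j-N\le i\le j}E_i+\mathbf 1_{\{0\le j<N\}}\|x_0\|/\psi_1.$$

Since $L\gamma<1$, induction yields

$$E_j\le\frac{(L\gamma)^{\lfloor j/N\rfloor}}{(1-L\gamma)\psi_1}\|x_0\|.$$

Finally, $\|x_j\|\le\psi_NE_j$. No constant depends on the dimension or the norm. ∎

### C. Improved Compensation in the Euclidean Norm

The controller receives several estimates of each $w_j$ and later learns its true value. In the Euclidean norm, their discrepancies can be used to improve the forecast.

We use the matrix Nehari theorem [16, Ch. 2] in the following form. Let $\mathcal G$ be a finite two-sided convolution on $\ell_2(\mathbb Z)$ with real matrix coefficients. Suppose that its gain from inputs supported on $i\ge1$ to outputs restricted to $i\le0$ is less than $\gamma$. Then $\|\mathcal G-\mathcal Q\|<\gamma$ for some bounded causal convolution $\mathcal Q$. By taking Fejér means and real parts of the coefficients, we may assume that $\mathcal Q$ has finitely many coefficients, all real.

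**Theorem III.2.** Under Assumption 1, if $L\Gamma_2(\tau,\Delta)<1$, then $\Delta$ is compensable in $\ell_2$.

*Proof.* Fix $\gamma\in(\Gamma_2,1/L)$. Take $m$ large enough for Lemma 1(b), for (8), and for

$$\gamma\big(L+2C_0h\sqrt m\big)<1. \tag{9}$$

*Weights.* Let $A_r$ be the symmetric matrix with

$$b^\top A_rb=\gamma^2\|b_{0:r}\|_2^2-\|\phi_{1:r'}\|_2^2-m^{-1}\|\phi_{1:N}\|_2^2.$$

Its off-diagonal entries are nonpositive. For a positive semidefinite $X$ of trace one, put $b_l=\sqrt{X_{ll}}$. Then $\operatorname{tr}(A_rX)\ge b^\top A_rb$, and the right side is positive for some $r$ by Lemma 1(b).

By the minimax theorem, some convex combination $\sum_r\mu_rA_r$ is positive definite. After a small perturbation, all $\mu_r$ are positive. Put $\nu_s=\sum_{r:\,r'=s}\mu_r+m^{-1}\mathbf 1_{\{s=N\}}$. There is then a $\gamma_0<\gamma$ such that

$$\sum_{s=1}^N\nu_s\|\phi_{1:s}\|_2^2\le\gamma_0^2\sum_{r=0}^{N-1}\mu_r\|b_{0:r}\|_2^2\qquad\text{for all }b\in\mathbb R^N. \tag{10}$$

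*Available information.* The filter will act identically on each coordinate of the state, so consider one coordinate. Write $\tilde w_j=(\tilde w_j^r)_{0\le r<N}$, and give $\mathbb R^N$ the inner product $\langle a,c\rangle_\mu=\sum_r\mu_ra_rc_r$. Let $S_{-1}=\mathbb R^N$ and

$$S_l=\Big\{c:\ c_r=0\text{ for }r<l,\ \ \sum_r\mu_rc_r=0\Big\},\qquad0\le l<N.$$

These spaces are nested, and $\dim S_l=N-l-1$. Choose an orthonormal basis $\omega^{-1},\dots,\omega^{N-2}$ such that $\omega^l,\dots,\omega^{N-2}$ span $S_l$. Define

$$\xi_i=\big(\langle\omega^l,\tilde w_{i+l}\rangle_\mu\big)_{-1\le l\le N-2}.$$

The controller knows $\xi_i$ at time $t_i$. For $l=-1$, it recovers $w_{i-1}$ from (5). For $l\ge0$, the unknown $w_{i+l}$ cancels, leaving only the available values $\hat w^r_{i+l}$ with $r\ge l$. Also, $\xi_i=0$ for $i<0$. The map $\tilde w\mapsto\xi$ is an invertible isometry on square-summable sequences, and both it and its inverse are finite convolutions.

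*Filter.* Let $\mathcal G$ map $\xi$ to the sequence with components $\sqrt{\nu_s}\,h\sum_{l<s}\tilde w^l_{i+l}$, for those $s$ with $\nu_s>0$.

Take any input with $\xi_i=0$ for $i\le0$. Then $\tilde w_j=0$ for $j<0$, and $\tilde w_j\perp S_j$ for $0\le j<N$. The latter means that $\tilde w_j^r$ has a common value $b_j$ for all $r\ge j$. Hence

$$\|\xi\|_2^2\ge\sum_r\mu_r\|b_{0:r}\|_2^2.$$

For $i\le0$ we have $(\mathcal G\xi)^s_i=\sqrt{\nu_s}\,\phi_{i+s}$, where $\phi_j=0$ for $j\le0$. The output energy on $i\le0$ is therefore the left side of (10). Nehari's theorem gives a finite causal $\mathcal Q$ with $\|\mathcal G-\mathcal Q\|<\gamma$. In (6), set

$$q_i^s=(\mathcal Q\xi)^s_i/\sqrt{\nu_s}, \tag{11}$$

with $q_i^s=0$ if $\nu_s=0$.

*Stability.* Returning to vector-valued signals, define

$$\|\tilde w\|_\rho^2=\sum_{j,r}\rho^{2j}\mu_r\|\tilde w_j^r\|^2,\qquad\|\tilde x\|_\rho^2=\sum_{j,s}\rho^{2j}\nu_s\|\tilde x_j^s\|^2.$$

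By (7) and (11), $\tilde w\mapsto\tilde x$ is a finite convolution with gain below $\gamma$ when $\rho=1$. By continuity, this remains true for some $\rho>1$ independent of $n$.

Temporarily replace $g$ by zero for $t\ge t_J$. Then (8) still holds, and both error sequences have finite support. Since $\nu_N\ge1/m$, we have $\sum_j\rho^{2j}\|x_j\|^2\le m\|\tilde x\|_\rho^2$. Thus (8) gives

$$\|\tilde x\|_\rho\le\gamma\|\tilde w\|_\rho\le\gamma\big(L+2C_0h\sqrt m\big)\|\tilde x\|_\rho+\gamma\|x_0\|/h.$$

By (9), $\|x_j\|\le C\rho^{-j}\|x_0\|$ with $C$ independent of $J$ and $n$. The replacement does not affect the closed loop before $t_{J-N}$. Letting $J\to\infty$ completes the proof. ∎

### D. Arbitrary Delays for General Plants

Without full actuation, we apply Picard iteration to the nominal closed loop. Each input is fixed at the moment when it has to be sent.

**Theorem III.3.** Under Assumption 2, if $L\tau\le1/e$, then every $\Delta$ is compensable in every norm.

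*Proof.* The controller can postpone its commands, so we may assume that $\Delta$ is a multiple of $\tau$. It works in episodes of length $T$, also a multiple of $\tau$. We describe the first episode.

Let $\underline t=h\lfloor t/h\rfloor$ with $h=\tau/m$. Partition $[0,T)$ by intersecting it with

$$I_{-1}=[0,\Delta+\tau),\qquad I_k=[\Delta+(k+1)\tau,\ \Delta+(k+2)\tau),\quad k\ge0.$$

Starting from $z^{-1}=0$, define for $k\ge-1$

$$\eta(t)=\kappa(z^k(\underline t),\underline t)\ \text{ on }I_k,\qquad z^{k+1}(t)=x_0+\int_0^tF_k(z^k(\underline s),\underline s)\,ds. \tag{12}$$

Here $F_k(x,t)=f(x,\eta(t),t)$ on the intervals $I_j$ with $j<k$, and $F_k=F$ elsewhere.

Round $k=-1$ needs no calls and gives $z^0=x_0$ and $\eta=0$ on $I_{-1}$. Round $k\ge0$ uses $T/h$ processors during $[k\tau,(k+1)\tau]$. It ends just when the commands for $I_k$ must start. Rounds with empty $I_k$ are used only in the analysis. We set $u=0$ on $[T-\Delta,T)$, so that the next episode also starts with zero pending input.

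By (12), $F_k$ and $F_{k+1}$ agree at the points $(z^k(\underline s),\underline s)$. Both are $L$-Lipschitz in $x$. Therefore

$$\|z^{k+2}(t)-z^{k+1}(t)\|\le L\int_0^t\|z^{k+1}(\underline s)-z^k(\underline s)\|\,ds.$$

This gives the classical bound $\|z^j(t)-z^{j-1}(t)\|\le\|x_0\|(Lt)^j/j!$. The limit $z^\infty$ is the Euler polygon of (1) for the input actually applied. On $I_k$, with $J=k+1$,

$$\|z^\infty(t)-z^k(t)\|\le\beta(t)\|x_0\|,\qquad\beta(t)=\sum_{j\ge J}\frac{(Lt)^j}{j!}.$$

Put $c=\Delta/\tau+1$, so that $Lt\le(J+c)/e$ on $I_k$. For $J\ge c$, consecutive terms have ratio at most $2/e$. Stirling's bound then gives

$$\beta(t)\le\frac{4(1+c/J)^J}{\sqrt{2\pi J}}\le\frac{4e^c}{\sqrt{2\pi J}}.$$

Thus $\beta$ is bounded and tends to zero. It does not depend on $T$ or $h$.

All iterates are bounded by $e^{LT}\|x_0\|$, and $\eta$ is constant on grid intervals. By Grönwall's lemma, $\|x(t)-z^\infty(\underline t)\|\le C_Th\|x_0\|$ on $[0,T]$, where $C_T$ denotes constants depending only on $L,H,T$. Consequently

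$$\dot x=F(x,t)+w(t),\qquad\|w(t)\|\le\big(H^2\beta(t)+C_Th\big)\|x_0\|.$$

Choose a multiple $T_1$ of $\tau$ with $He^{-T_1/H}\le1/2$. Comparison with the nominal solution gives

$$\|x(s+T_1)\|\le\tfrac12\|x(s)\|+T_1e^{LT_1}\sup_{[s,s+T_1]}\|w\|.$$

Iterating up to $T=\ell T_1$ yields $\|x(T)\|\le(\delta_\ell+C_Th)\|x_0\|$, where $\delta_\ell\to0$ because $\beta\to0$. Choose $\ell$ and then $h$ so that this factor is at most $1/2$. Each episode halves the state, and within an episode $x$ and $u$ are bounded by a fixed multiple of its initial norm. This proves (2). ∎

## IV. Limits of Delay Compensation

### A. A Converse for Every Controller

The next theorem allows randomization, continuous exact measurement, and inputs of any size. The $Q$ calls in its statement may include calls made offline, before time zero.

**Theorem IV.1.** Let $p\in\{2,\infty\}$ and $L\Gamma_p(\tau,\Delta)>1$. There are $H$ and $C$, depending only on $p,L,\tau,\Delta$, with the following property. For each $n$ and $M\ge2$, there are a random $C^\infty$ plant satisfying Assumption 1 on $(\mathbb R^n,\|\cdot\|_p)$ and a random nonzero initial state such that every controller launching at most $Q$ calls before time $C\ln M$ has

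$$\Pr\Big(\sup_{0\le t\le C\ln M}\|x(t)\|\le M\|x(0)\|\Big)\le C(Q+1)\ln M\,\exp\Big(-\frac{n}{CM^2\ln M}\Big). \tag{13}$$

In particular, $\Delta$ is not compensable in $\ell_p$.

We divide the state into blocks $x_k\in\mathbb R^d$. In this section, subscripts on $x$, $u$, and $g$ denote blocks. On a block we use $\langle y,y'\rangle=y^\top y'/d$ and the associated norm $|y|$. For $p=2$ we divide the state norm by $\sqrt d$, which changes no assumption or ratio. In both cases $|x_k|\le\|x\|$.

Each block has an independent uniform sign vector $\sigma_k\in\{\pm1\}^d$. If $y(\cdot)$ is independent of $\sigma_k$ and $|y(t)|\le R$, then for any bounded interval $I$ of positive length,

$$\Pr\Big(\frac1{|I|}\int_I|\langle\sigma_k,y(t)\rangle|\,dt\ge\epsilon\Big)\le2e^{-d\epsilon^2/(2R^2)}. \tag{14}$$

Indeed, $\mathbb E\,e^{\lambda|\langle\sigma_k,y(t)\rangle|}\le2e^{\lambda^2R^2/(2d)}$. Jensen's inequality gives the same bound for the time average, and Markov's inequality with $\lambda=d\epsilon/R^2$ gives (14).

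*Proof of Theorem IV.1.* Fix $\gamma\in(1/L,\Gamma_p)$ and let $N=\lfloor\Delta/h\rfloor-1$. Fix a large $m$ and take $b$ from Lemma 1(a), normalized by $\|\phi_{1:N}\|_p=1$.

*Coupling matrix.* There is a matrix $W=(W_{rs})$, with $0\le r<N$ and $1\le s\le N$, such that

$$W\ge0,\qquad\|W\|_p\le1,\qquad W\phi\ge\gamma b,\qquad W_{rs}=0\ \text{ for }s>r+m. \tag{15}$$

For $p=\infty$, take $W_{rs}=\mathbf 1_{\{s=r'\}}$.

For $p=2$, we use a nonnegative form of triangular interpolation (cf. [17]). Starting at zero, lay consecutive intervals $I_r$ of lengths $\gamma^2b_r^2$. Starting again at zero, lay consecutive intervals $J_s$ of lengths $\phi_s^2$. By (4), $I_r\subset J_1\cup\dots\cup J_{r'}$. Put

$$W_{rs}=|I_r\cap J_s|\big/\sqrt{|I_r||J_s|},$$

with value zero if a length vanishes. These are inner products between two orthonormal systems of normalized indicators, so $\|W\|_2\le1$. The inclusion gives the last two properties in (15).

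*Plant.* Choose a smooth $\chi$ with values in $[0,1]$, support in $(0,h)$, and mean $\bar\chi\ge1/2$ on that interval, such that $L\gamma\bar\chi>1$. Choose $\rho>1$ and $\epsilon>0$ with

$$\rho^{N+1}\le L\gamma\bar\chi,\qquad3\epsilon\le(\rho^{-N}-\rho^{-N-1})\phi_s\ \text{ whenever }\phi_s>0. \tag{16}$$

Let $\zeta$ be a smooth, nondecreasing, 1-Lipschitz gate that vanishes on $(-\infty,\epsilon/2]$ and satisfies $\zeta(a)\ge a-\epsilon$. Let $\Pi$ be a smooth radial map that is 1-Lipschitz for $|\cdot|$, with $\Pi y=y$ for $|y|\le M$ and $|\Pi y|\le2M$ everywhere.

Put $C_1=1+2LN\Delta$, and let $K\ge N$ be the least integer with

$$\rho^{K-N}\phi_N>C_1M. \tag{17}$$

Then $K=O(\ln M)$. We use blocks $k=-N,\dots,K-1$ of size $d=\lfloor n/(K+N)\rfloor$. We may assume $d\ge1$, since otherwise (13) is trivial for large $C$. For $t\in[t_i,t_{i+1}]$ with $0\le i<K$, and for $0\le r<N$, set

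$$g_{i-r}(x,t)=L\chi(t-t_i)\sum_{s=1}^NW_{rs}\,\zeta\big(\langle\sigma_{i-s},\Pi x_{i-s}\rangle\big)\,\sigma_{i-r}. \tag{18}$$

All other components of $g$ vanish, and $g=0$ for $t\ge t_K$. We say that a term of (18) *reads* block $i-s$ and *writes* block $i-r$.

The map from $x$ to the vector of gate values is 1-Lipschitz into $\ell_p$ and vanishes at zero. By (15), Assumption 1 holds with $H=L\|\dot\chi\|_\infty$. Take $x_{-s}(0)=\phi_s\sigma_{-s}$ for $1\le s\le N$, with all other coordinates zero. Then $\|x(0)\|=1$.

Along any run,

$$x_k(t)=a_k(t)\sigma_k+c_k(t),\qquad c_k(t)=\int_0^t\eta_k(s)\,ds. \tag{19}$$

The amplitude $a_k$ is nonnegative and nondecreasing. Each block is written during at most $N$ steps, at a rate of at most $2LNM$. Hence $a_k\le C_1M$.

*Hidden signs.* Let $s_k=(t_k)_+$. Define a *censored run* with the same plant and controller, in which a call launched at time $t$ is answered after deleting all terms that read a block with $s_k>t$.

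A surviving term reads a block $k$ with $s_k\le t$. By (15), it writes a block $\bar k\le k+m$, so $s_{\bar k}\le t+\tau$. Moreover, the initial state and the drift up to time $t\ge0$ involve only signs with $s_k\le t$. By induction over time steps of length $\tau\wedge\Delta$, everything available to the controller at time $t$ is a function of its seed and of the $\sigma_k$ with $s_k\le t$.

In the censored run, the calls launched before $s_k$ and the path $c_k$ on $[0,s_k+\Delta]$ are therefore independent of $\sigma_k$. Let $\bar c_k=c_k\mathbf 1_{\{|c_k|\le(C_1+1)M\}}$. By (14) and a union bound, there is a constant $c>0$ such that, outside an event of probability at most $2(Q+1)(K+N)e^{-cd/M^2}$, both of the following hold:

1. Every call at a point $y$, launched before $s_k$, has $|\langle\sigma_k,\Pi y_k\rangle|<\epsilon/2$.
2. For every block, $\int_{s_k}^{s_k+\Delta}|\langle\sigma_k,\bar c_k(t)\rangle|\,dt\le h\epsilon$.

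Under property 1, all deleted terms are zero, so the censored run is the true run.

*Growth.* Suppose that both properties hold and that $\|x(t)\|\le M$ on $[0,t_K]$. Then $\Pi x_k=x_k$ and $\bar c_k=c_k$ on this interval. We claim that

$$a_{i-s}(t_i)\ge\rho^{i-s}\phi_s,\qquad1\le s\le N,\quad0\le i\le K. \tag{20}$$

This holds for $i=0$. Assume it for some $i<K$, and let $k=i-s$. Since $(N+1)h\le\Delta$, the interval $[t_i,t_{i+1}]$ lies in $[s_k,s_k+\Delta]$. If $\phi_s>0$, then (19), property 2, and (16) give

$$\int_{t_i}^{t_{i+1}}\chi(t-t_i)\,\zeta(\langle\sigma_k,x_k\rangle)\,dt\ge h\bar\chi\big(\rho^{i-s}\phi_s-3\epsilon\big)\ge h\bar\chi\rho^{i-N-1}\phi_s.$$

If $\phi_s=0$, the final lower bound holds because $\zeta\ge0$. Using (15), (16), and $\phi_0=0$, we obtain for $0\le r<N$

$$a_{i-r}(t_{i+1})\ge\rho^{i-r}\phi_r+L\gamma\bar\chi\,\rho^{i-N-1}hb_r\ge\rho^{i-r}\phi_{r+1}.$$

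This proves (20). At $i=K$ and $s=N$, (20) and (17) contradict $a_k\le C_1M$. The state bound can thus hold only on the exceptional event, which gives (13).

Finally, $P$ processors launch $O(P\ln M)$ calls in the time considered. For fixed $P$ and $M$, the right side of (13) tends to zero as $n\to\infty$. ∎

*Remark 1.* Above the threshold, a fixed overshoot requires exponentially many calls in $n$. The deleted terms vanish in a neighborhood of each query point, so (13) also holds if a call returns all derivatives of $g$. Higher-order and Newton-type predictors are therefore covered.

*Remark 2.* The thresholds are unchanged by a first-order actuator $\dot\eta=-\lambda\eta+\lambda u(t-\Delta)$ with known scalar $\lambda>0$ and $\eta(0)=0$. The proofs of Theorems III.1 and III.2 allow triangular pulses, which the derivative compensation $u(t-\Delta)=\eta+\dot\eta/\lambda$ of [9] produces exactly. The proof of Theorem IV.1 uses only that $\eta$ up to time $t+\Delta$ is determined by the commands before time $t$.

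### B. Evaluation of the Delay Margin

Let $y$ solve $\dot y(t)=-Ly(t-\tau)$ with $y=1$ on $[-\tau,0]$. Explicitly,

$$y(t)=1+\sum_{k\ge1}\frac{(-L)^k}{k!}\big(t-(k-1)\tau\big)_+^k. \tag{21}$$

Let $\Delta^*=\Delta^*(L,\tau)$ be its first zero, or $\infty$ if there is none. It is classical that all solutions of this equation oscillate exactly when $L\tau>1/e$ [18]. We also define

$$G(\vartheta)=\frac{\sin\vartheta}{\vartheta}\,e^{\vartheta\cot\vartheta},$$

which decreases from $e$ to $0$ on $(0,\pi)$. Let $d_0=0.7390\ldots$ be the root of $\cos d_0=d_0$.

**Theorem IV.2.** The effective delays satisfy

$$\tau G\Big(\frac{\pi\tau}{\Delta}\Big)\le\Gamma_2\le\Gamma_\infty\le\tau G\Big(\frac{\pi\tau}{\Delta+2\tau}\Big)<e\tau, \tag{22}$$

where the first inequality requires $\Delta>\tau$. Under Assumption 1:

(a) If $L\tau\le1/e$, then $\Delta^*=\infty$ and every delay is compensable in every norm.

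(b) If $L\tau>1/e$, then $\Delta^*<\infty$. The delay margin equals $\Delta^*$ in $\ell_\infty$, and it lies in $[\Delta^*,\Delta^*+\tau]$ in $\ell_2$.

(c) The delay margin in $\ell_2$ is always at least $\pi/(2L)$, with equality if $L\tau>d_0$.

*Proof.* If $\Gamma_\infty<\Gamma_2$, any $L$ between their reciprocals would contradict Theorems III.1 and IV.1. Hence $\Gamma_2\le\Gamma_\infty$.

Define $(\mathcal S\psi)(\theta)=\int_0^\theta\psi((s+\tau)\wedge\Delta)\,ds$. We need a comparison principle: if $\psi$ is continuous, positive on $(0,\Delta]$, and satisfies $\mathcal S\psi\le c\psi$, then $\Gamma_\infty\le c$. To see this, note that a $\gamma$-profile for $p=\infty$ satisfies $\gamma\phi\le\mathcal S\phi$. Let $a>0$ be the maximum of $\phi/\psi$ on $[\tau\wedge\Delta,\Delta]$. Then $\gamma\phi\le a\mathcal S\psi\le ac\psi$, so $\gamma\le c$.

For (22), scale time so that $\tau=1$. The function $\psi(\theta)=e^{\theta\vartheta\cot\vartheta}\sin(\vartheta\theta)$ satisfies

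$$G(\vartheta)\dot\psi(\theta)=\psi(\theta+1).$$

It increases on $[0,\theta^*]$, where $\theta^*=\pi/\vartheta-1$, and decreases on $[\theta^*,\theta^*+1]$. For $\Delta=\theta^*+1$, the function $\psi(\theta\wedge\theta^*)$ is therefore a $G(\vartheta)$-profile for $p=2$. For $\Delta=\theta^*-1$, we have $\mathcal S\psi\le G(\vartheta)\psi$. These two facts prove (22).

Return to general $\tau$. For any finite $\Delta\le\Delta^*$, the function $\psi(\theta)=y(\Delta-\theta)$ satisfies

$$\dot\psi(\theta)=L\psi((\theta+\tau)\wedge\Delta). \tag{23}$$

The comparison principle gives $L\Gamma_\infty\le1$. By (22), $\Gamma_\infty\to e\tau$ as $\Delta\to\infty$, so $\Delta^*$ is finite when $L\tau>1/e$. If $\Delta=\Delta^*<\infty$, then $\psi(0)=0$ and $\psi$ is also a $(1/L)$-profile. Thus

$$\Gamma_\infty(\tau,\Delta^*(L,\tau))=1/L. \tag{24}$$

By (22), this is impossible when $L\tau\le1/e$. In that case $L\Gamma_\infty<1$ for all $\Delta$, and Theorem III.1 proves (a).

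For (b), the zero is simple because $\dot y(\Delta^*)=-Ly(\Delta^*-\tau)<0$. Hence $\Delta^*$ is continuous in $L$. Applying (24) to nearby values of $L$, and using monotonicity in $\Delta$, gives $L\Gamma_\infty<1$ for $\Delta<\Delta^*$ and $L\Gamma_\infty>1$ for $\Delta>\Delta^*$. By (23), extending $\psi$ by a constant to $[0,\Delta^*+\tau]$ gives a $(1/L)$-profile for $p=2$. Decreasing $L$ slightly shows that $L\Gamma_2>1$ for $\Delta>\Delta^*+\tau$. Theorems III.1 and IV.1 now give (b).

For (c), Wirtinger's inequality and (3) at $\theta=\Delta$ give $\Gamma_2\le2\Delta/\pi$. Scale time so that $\Delta=\pi/2$, and suppose that $\tau\ge d_0$. Whenever $\theta+\tau\le\pi/2$,

$$\int_0^{\theta+\tau}\sin^2s\,ds-\int_0^\theta\cos^2s\,ds=\tfrac12\big(\tau-\sin(2\theta+\tau)\cos\tau\big)\ge0.$$

For the remaining $\theta$, we have $\int_0^\theta\cos^2\le\pi/4=\int_0^{\pi/2}\sin^2$. Hence $\sin$ is a 1-profile. In the original units, $\Gamma_2=2\Delta/\pi$ whenever $\pi\tau/(2\Delta)\ge d_0$. If $L\tau>d_0$, this applies to all $\Delta$ near $\pi/(2L)$. Monotonicity and Theorems III.2 and IV.1 complete the proof. ∎

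*Remark 3.* Since $\ln G(\vartheta)=1-\vartheta^2/2+O(\vartheta^4)$, (22) shows that in both norms the margin is

$$\frac{\pi\tau}{\sqrt{2\ln(eL\tau)}}+O(\tau)\qquad\text{as }L\tau\downarrow1/e.$$

At the other extreme, the controller of Theorem III.2 makes no calls when it is designed for an evaluation time longer than $\Delta$. It still compensates every $\Delta<\pi/(2L)$. In the Euclidean norm, a model slower than $d_0/L$ thus adds nothing to the margin.

### C. Autonomous Plants

The plant (18) varies with time. We now show that restricting the class to autonomous plants cannot raise the margin beyond $\Delta^*+2\tau$.

**Theorem IV.3.** Let $p\in\{2,\infty\}$, $L\tau>1/e$, and $\Delta>\Delta^*+2\tau$. Then $\Delta$ is not compensable in $\ell_p$ under either Assumption 1 or Assumption 2, even if only autonomous plants are admitted. Consequently, for either class, with or without this restriction, all delays are compensable in $\ell_p$ if and only if $L\tau\le1/e$.

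*Proof.* *A growing wave.* Choose $\rho>1$ and $\delta\in(0,\tau)$ so that $L'=L/\rho$ has $L'\tau>1/e$, and $D=\Delta^*(L',\tau)+\tau$ satisfies $D+\tau+\delta\le\Delta$. Let $y$ be (21) for $L'$. It decreases strictly on $[0,D]$, so $\beta=-y(D)>0$. Define $\zeta(a)=(a-\beta)_+\wedge1$ and

$$\phi(\theta)=\begin{cases}0,&\theta\le0,\\ \beta+y(D-\theta),&0\le\theta\le D,\\ \beta+1+L'(\theta-D),&\theta\ge D.\end{cases}$$

Then $\phi(\tau)=\beta$ and $\dot\phi(\theta)=L'\zeta(\phi(\theta+\tau))$. Put $\zeta_k(a)=\rho^k\zeta(\rho^{-k}a)$ and $a_k^*(t)=\rho^k\phi(t-k\tau)$. These satisfy $\dot a^*_{k+1}=L\zeta_k(a_k^*)$. The gate $\zeta_k(a_k^*)$ is saturated from time $k\tau+D$ onward.

*Plant.* Use blocks $k_0\le k\le K$, where $k_0=-\lceil D/\tau\rceil$, and set

$$g_{k_0}=0,\qquad g_{k+1}(x)=L\zeta_k(\langle\sigma_k,\Pi x_k\rangle)\,\sigma_{k+1},\qquad x_k(0)=a_k^*(0)\sigma_k.$$

Here $\Pi$ is the projection onto a ball for $|\cdot|$, specified below. This autonomous field is $L$-Lipschitz in both norms and vanishes at zero. The norm $\|x(0)\|$ is positive and independent of $K\ge1$ and $d$.

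Suppose that (2) holds with some $P$ and $M$. Put $R=M\|x(0)\|$, choose $K\ge1$ with $\rho^K>R$, and let $T=K\tau+D$. All times below are at most $T$. We may clip the commands to $\|u\|\le R$, since this changes no run that satisfies (2). The gates are bounded, so all blocks then obey a bound independent of $d$ and $\Pi$. Take this bound as the radius for $\Pi$.

*Hidden signs.* Put $s_k=(k\tau-\delta)_+$, so that $s_{k+1}\le s_k+\tau$. Censor the calls as in Theorem IV.1. In addition, switch off $g_k$ in the plant before time $s_k$. As before, the calls and commands before $s_k$ in this run are independent of $\sigma_k$.

Fix $\epsilon>0$. Apply (14) to the calls and to $u_k$ on $[0,s_k]$. With probability tending to one as $d\to\infty$, all terms deleted from answers vanish and, in the notation (19),

$$|\langle\sigma_k,c_k(t)\rangle|\le\epsilon\qquad\text{for all }k\text{ and }t\le s_k+\Delta.$$

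*Growth.* On this event, define

$$\epsilon_k=\sup_{t\le s_k+\Delta}\big|\zeta_k(\langle\sigma_k,x_k(t)\rangle)-\zeta_k(a_k^*(t))\big|.$$

The first block starts saturated, so $\epsilon_{k_0}\le\epsilon$. For $k>k_0$, we have $\dot a_k^*=0$ while $g_k$ is switched off. Therefore

$$|a_k(t)-a_k^*(t)|\le LT\epsilon_{k-1}\qquad\text{for }t\le s_{k-1}+\Delta. \tag{25}$$

Since $s_{k-1}+\Delta\ge k\tau+D$, this range includes the time at which $\zeta_k(a_k^*)$ saturates. Afterward $a_k$ cannot decrease. It follows that $\epsilon_k\le LT\epsilon_{k-1}+\epsilon$. All these errors are thus bounded by a multiple of $\epsilon$ that is independent of $d$.

For $k\ge1$ and $t<s_k$, (25) gives

$$\langle\sigma_{k-1},x_{k-1}(t)\rangle\le\rho^{k-1}\phi(\tau-\delta)+O(\epsilon)<\rho^{k-1}\beta$$

when $\epsilon$ is small. The switched-off terms were therefore zero, and the censored run is the true run. Finally, (25) gives

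$$\|x(T)\|\ge\rho^K(\beta+1)-O(\epsilon)>R.$$

Choosing $\epsilon$ small and then $d$ large contradicts (2).

These plants also satisfy Assumption 2, with $\kappa(x)=-g(x)-Lx$, $F(x)=-Lx$, and $H=\max\{1,2L,1/L\}$. Each call to $f$ or $(\kappa,F)$ can be simulated by one call to $g$, so the same contradiction applies. The last assertion follows from Theorems III.3 and IV.2(a). ∎

## V. Numerical Analysis

Table II evaluates Theorem IV.2 using the series (21). For $2-\sqrt2\le L\tau\le1$, the relevant piece of (21) is quadratic and gives

$$L\Delta^*=1+L\tau-\sqrt{2L\tau-1}.$$

**Table II. Delay margin multiplied by $L$, under Assumption 1**

| $L\tau$ | $\le1/e$ | 0.4 | 0.5 | 0.6 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|---|
| $\ell_\infty$ | $\infty$ | 2.55 | 1.37 | 1.15 | 1.04 | 1 |
| $\ell_2$ | $\infty$ | [2.55, 2.96] | [1.57, 1.88] | [1.57, 1.76] | $\pi/2$ | $\pi/2$ |

The intervals are the bounds from Theorem IV.2. In that range the Euclidean threshold is characterized by Definition 2, but we have no closed form for it.

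As an example, take the timings of [9], which are $0.005$ s for the plant model and $0.025$ s for the control law, and let $\tau=0.03$ s. Every delay is then compensable for $L\le12.26\ \mathrm{s}^{-1}$. For $L=13.33\ \mathrm{s}^{-1}$, the margin of the fully actuated class in the maximum norm is only $0.19$ s.

## VI. Conclusion

For globally Lipschitz black-box models and dimension-free guarantees, the trade-off between prediction accuracy and computation delay is a property of the control problem. Parallel evaluation can compensate every delay exactly when $L\tau\le1/e$. For fully actuated nonautonomous plants, in the Euclidean and maximum norms, the critical Lipschitz constant at any given delay is $1/\Gamma_p(\tau,\Delta)$, and pipelined predictors work for every constant below it.

The controllers assume an exact model, exact measurements, and free arithmetic outside model calls. Their processor counts and overshoots depend on the delay and may be very large. The converses are worst-case statements in high dimension, so a particular plant with known structure may tolerate more. The boundary case $L\Gamma_p=1$ and the exact finite margins for underactuated or autonomous plants remain open.

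## References

[1] O. J. M. Smith, "A controller to overcome dead time," *ISA J.*, vol. 6, pp. 28–33, 1959.

[2] M. Krstic, "Input delay compensation for forward complete and strict-feedforward nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, no. 2, pp. 287–303, 2010.

[3] I. Karafyllis, "Stabilization by means of approximate predictors for systems with delayed input," *SIAM J. Control Optim.*, vol. 49, no. 3, pp. 1100–1123, 2011.

[4] I. Karafyllis and M. Krstic, "Numerical schemes for nonlinear predictor feedback," *Math. Control Signals Syst.*, vol. 26, no. 4, pp. 519–546, 2014.

[5] L. Bhan, P. Qin, M. Krstic, and Y. Shi, "Neural operators for predictor feedback control of nonlinear delay systems," in *Proc. Learning for Dynamics and Control*, 2025, pp. 179–193.

[6] L. Bhan, P. Quawas, M. Krstic, and Y. Shi, "Sampling-horizon neural operator predictors for nonlinear control under delayed inputs," arXiv:2603.29119, 2026.

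[7] X. Yu and W. Lin, "Compensation of input/output delays for retarded systems by sequential predictors: A Lyapunov–Halanay method," arXiv:2603.12439, 2026.

[8] K. G. Shin and X. Cui, "Computing time delay and its effects on real-time control systems," *IEEE Trans. Control Syst. Technol.*, vol. 3, no. 2, pp. 218–224, 1995.

[9] X. Shi, M. O'Connell, and S.-J. Chung, "Numerical predictive control for delay compensation," arXiv:2009.14450, 2020.

[10] Z. Lu et al., "Towards a modern theory of time parallelization for nonlinear ODEs," arXiv:2612.35749, 2026.

[11] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, pp. 2203–2217, 2000.

[12] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, no. 4, pp. 451–463, 1994.

[13] E. Balkanski and Y. Singer, "Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization," arXiv:1808.03880, 2018.

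[14] Y. Censor and Y. Shehu, "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460, 2026.

[15] A. Shih, S. Belkhale, S. Ermon, D. Sadigh, and N. Anari, "Parallel sampling of diffusion models," in *Advances in Neural Information Processing Systems*, 2023.

[16] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[17] E. C. Lance, "Some properties of nest algebras," *Proc. London Math. Soc.*, ser. 3, vol. 19, pp. 45–68, 1969.

[18] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations with Applications*. Clarendon Press, 1991.
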